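# A short proof of the symmetry characterisation of conic null-forms in $\mathbb R^3$, with a correction in the hyperbolic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmoderer and Respondek characterised the elliptic, hyperbolic and parabolic null-forms, among single-input control-affine systems in dimension three, by their Lie algebra of infinitesimal symmetries together with pointwise regularity conditions. We give a short, self-contained proof. Two symmetries reduce the system to a two-dimensional space of functions of one variable, and the third forces this space to be spanned by exponentials or by monomials. The elliptic and parabolic statements are proved as originally formulated. The original hyperbolic statement is false for $C^\infty$ systems, as an example shows. We prove it with the necessary additional condition that the base point is not an equilibrium. This condition is automatic if the system is analytic, or if the assumption on the symmetry algebra holds at all nearby points.

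## 1. Introduction

Schmoderer and Respondek (2022) studied local feedback equivalence to the *conic null-forms*

$$
\Sigma_E:\begin{cases}\dot x=\cos w\\ \dot y=\sin w\\ \dot w=u\end{cases}\qquad
\Sigma_H:\begin{cases}\dot x=\cosh w\\ \dot y=\sinh w\\ \dot w=u\end{cases}\qquad
\Sigma_P:\begin{cases}\dot x=w^2\\ \dot y=w\\ \dot w=u.\end{cases}
$$

The velocity $(\dot x,\dot y)$ of these systems lies on a circle, a hyperbola and a parabola, respectively. The first is the car of Dubins (1957), and all three occur in the classification of conic nonholonomic constraints by Schmoderer and Respondek (2021). Theorem 1 of the 2022 paper recognises each of them from its Lie algebra of infinitesimal symmetries and a few conditions at the base point.

The original proof rectifies two symmetries and the control field in two stages, and then solves three separate systems of differential equations. The elliptic and hyperbolic cases involve a study of the zero set of a coefficient of the third symmetry. The parabolic case splits into four subcases.

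Our proof is simpler in two respects. First, a single composition of flows gives the required coordinates. Second, we do not normalise the two components of the drift one by one. We identify only the vector space $U$ that they span, on which the third symmetry acts as a vector field on the line. Away from equilibria we rectify that vector field, and one linear equation with constant coefficients gives all three conics at once. At the parabolic equilibrium one Euler equation remains. The space $U$ also yields the symmetry algebras of the three models in a single computation.

Several ingredients come from earlier work. The reduction to a drift depending only on $w$, relation (3) below (as three separate systems), the first integrals $F_1^2\pm F_2^2$, and the Euler equation at an equilibrium all appear in the original proof. Systems with such a drift are the trivial systems of Serres (2009). Schmoderer and Respondek (2026) characterise them by symmetries in any dimension, and give a normal form when the symmetry algebra has an almost abelian subalgebra. We rely on the abstract of that paper for this description, and our comparison of proofs is with the 2022 text. The flow chart is the usual device from the Frobenius theorem, and function spaces invariant under a vector field on the line are classical in Lie's classification of planar Lie algebras (see Olver, 1995). No result of these works is used in our proofs.

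One of the four original statements cannot be proved as written. In the hyperbolic case, a smooth system can satisfy its hypotheses at an equilibrium, whereas $\Sigma_H$ has no equilibria. We show that this is the only obstruction.

### 1.1. Outline of the paper

The next subsection fixes the definitions and describes the symmetries of a trivial system. In Section 2 we compute the symmetry algebras of the null-forms, prove the theorem, and then examine the hyperbolic exception.

### 1.2. Preliminaries

All objects are $C^\infty$, and all statements concern germs.

**Control-affine systems.** Consider $\Sigma:\dot\xi=f(\xi)+g(\xi)u$, $u\in\mathbb R$, near a point $\xi_0$ of a 3-dimensional manifold $\mathcal X$. We assume $g(\xi_0)\ne0$, which follows from either side of each equivalence in Theorem 1. Put
$$\mathcal G=\operatorname{span}\{g\},\qquad \mathcal G^1=\operatorname{span}\{g,[f,g]\}.$$
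Two systems are *locally feedback equivalent* if they differ by a local diffeomorphism and a substitution $(f,g)\mapsto(f+\alpha g,\beta g)$, where $\alpha,\beta$ are functions and $\beta$ does not vanish. Such a substitution preserves $\mathcal G$, $\mathcal G^1$ and $f+\mathcal G$. The point $\xi_0$ is an *equilibrium* if $f(\xi_0)\in\mathcal G(\xi_0)$.

Write $z=(x,y)$ and $a\cdot\partial_z=a_1\partial_x+a_2\partial_y$. A *trivial system* has the form
$$\dot z=F(w),\qquad \dot w=u. \tag{1}$$
Its equilibria are the points where $F=0$, and $\dim\mathcal G^1=2$ exactly where $F'\neq0$. We attach to it the space of function germs
$$U=\operatorname{vect}_{\mathbb R}\{F_1,F_2\}.$$
A change of the coordinate $w$, followed by a rescaling of $u$, preserves the form (1). If $\dim U=2$, a linear change of $z$ replaces $(F_1,F_2)$ by any other basis of $U$. So to identify the system *it suffices to identify $U$ in some coordinate $w$.*

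**Infinitesimal symmetries.** A vector field $v$ is an *infinitesimal symmetry* if its local flow $\gamma^v_t$ preserves $f+\mathcal G$. In terms of Lie derivatives, this means $[v,g]\in\mathcal G$ and $[v,f]\in\mathcal G$. The germs at $\xi$ of infinitesimal symmetries form a Lie algebra $\mathfrak L_\xi$, which is a feedback invariant. We write $\mathfrak L=\mathfrak L_{\xi_0}$.

**Proposition 1.** *The field $v=a\cdot\partial_z+c\,\partial_w$ is an infinitesimal symmetry of (1) if and only if $a=a(z)$ and*
$$c(z,w)\,F'(w)=\frac{\partial a}{\partial z}(z)\,F(w). \tag{2}$$
*If $\dim U<2$, the symmetry algebra is infinite-dimensional.*

*Proof.* Modulo $\mathcal G$ we have $[v,g]=-\frac{\partial a}{\partial w}\cdot\partial_z$ and $[v,f]=\left(cF'-\frac{\partial a}{\partial z}F\right)\cdot\partial_z$. If $\dim U<2$, a linear change of $z$ gives $F_2=0$, and then every field $b(y)\partial_y$ satisfies (2). ∎

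## 2. Main results

For $Q\in\{E,H,P\}$, the system $\Sigma_Q$ is trivial, and its drift satisfies $h_QF_Q'=A_QF_Q$ with the following data. The last column is a basis of $U\otimes\mathbb C$ with $h_Q\varphi_j'=\lambda_j\varphi_j$, where $\lambda_1,\lambda_2$ are the eigenvalues of $A_Q$.

$$
\begin{array}{c|c|c|c|c|c}
Q&F_Q&h_Q&A_Q&\lambda_1,\lambda_2&\varphi_1,\varphi_2\\ \hline
E&(\cos w,\sin w)&1&\begin{pmatrix}0&-1\\1&0\end{pmatrix}&i,\,-i&e^{iw},\,e^{-iw}\\
H&(\cosh w,\sinh w)&1&\begin{pmatrix}0&1\\1&0\end{pmatrix}&1,\,-1&e^{w},\,e^{-w}\\
P&(w^2,w)&w&\begin{pmatrix}2&0\\0&1\end{pmatrix}&2,\,1&w^2,\,w
\end{array}
$$

**Lemma 1 (Symmetries of the null-forms).** *At every point of $\mathbb R^3$, the symmetry algebra of $\Sigma_Q$ is*
$$\mathfrak L_Q=\operatorname{vect}_{\mathbb R}\{\partial_x,\partial_y,\ell_Q\},\qquad \ell_Q=(A_Qz)\cdot\partial_z+h_Q\,\partial_w .$$

*Proof.* The three fields satisfy (2). Conversely, let $v=a\cdot\partial_z+c\,\partial_w$ be a symmetry and fix $z$. Put $\mu=c/h_Q$ and $r=\varphi_1/\varphi_2$, leaving out $w=0$ if $Q=P$. By (2), the operator $c\,\frac{d}{dw}$ preserves $U$, so $c\varphi_j'=\lambda_j\mu\varphi_j$ lies in $U\otimes\mathbb C$. Taking $j=2$ and $j=1$ gives
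$$\mu=k_1+k_2r=k_3+k_4/r,$$
with the $k_i$ independent of $w$. Since $r$ takes infinitely many values, $k_2=0$. Thus $c=\mu(z)h_Q(w)$, also at $w=0$ by continuity.

The components of $F_Q$ are linearly independent, so (2) now gives $\partial a/\partial z=\mu A_Q$. Hence $b=A_Q^{-1}a$ has Jacobian matrix $\mu\,\mathrm{Id}$. It follows that $b=(b_1(x),b_2(y))$, and that $\mu=b_1'(x)=b_2'(y)$ is constant. Therefore $v-\mu\ell_Q\in\operatorname{vect}_{\mathbb R}\{\partial_x,\partial_y\}$. ∎

As $A_Q$ is invertible, the derived algebra of $\mathfrak L_Q$ is the abelian algebra $\operatorname{vect}_{\mathbb R}\{\partial_x,\partial_y\}$, which is therefore its only two-dimensional ideal. When $\mathfrak L\cong\mathfrak L_Q$, we denote the corresponding ideal of $\mathfrak L$ by $I$ and consider the transversality condition
$$I(\xi_0)\oplus\mathcal G(\xi_0)=T_{\xi_0}\mathcal X. \tag{T}$$
The parabolic system has two local forms, both taken at $w=0$. They are $\Sigma_P^0$, with $F=(w^2,w)$, and $\Sigma_P^1$, with $F=((w+1)^2,w+1)$. The latter is $\Sigma_P$ near $w=1$.

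**Theorem 1.** *Let $\Sigma$ be a smooth single-input control-affine system on a 3-dimensional manifold, and let $\mathfrak L$ be its algebra of germs of infinitesimal symmetries at $\xi_0$. Around $\xi_0$, the system $\Sigma$ is locally feedback equivalent to*

- *(i) $\Sigma_E$ if and only if $\mathfrak L\cong\mathfrak L_E$ and (T) holds;*
- *(ii) $\Sigma_H$ if and only if $\mathfrak L\cong\mathfrak L_H$, (T) holds, and $f(\xi_0)\notin\mathcal G(\xi_0)$;*
- *(iii) $\Sigma_P^1$ if and only if $\mathfrak L\cong\mathfrak L_P$, (T) holds, and $f(\xi_0)\notin\mathcal G(\xi_0)$;*
- *(iii)′ $\Sigma_P^0$ if and only if $\mathfrak L\cong\mathfrak L_P$, (T) holds, $f(\xi_0)\in\mathcal G(\xi_0)$, and $\dim\mathcal G^1(\xi_0)=2$.*

**Remark 1.** Statements (i), (iii) and (iii)′ are those of Schmoderer and Respondek (2022). Their statement (ii) omits the condition $f(\xi_0)\notin\mathcal G(\xi_0)$. Proposition 2 gives two settings in which it may be omitted, and Remark 2 shows that in general it may not.

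*Proof of Theorem 1.* The conditions are feedback invariant, and the models satisfy them by Lemma 1 and inspection of $F_Q$. This proves necessity.

For sufficiency, let $v_1,v_2,\ell\in\mathfrak L$ correspond to $\partial_x,\partial_y,\ell_Q$ under an isomorphism $\mathfrak L\cong\mathfrak L_Q$, and write $A=A_Q$.

*Step 1: reduction to one equation.* By (T), the map
$$(x,y,w)\longmapsto\gamma^{v_1}_x\circ\gamma^{v_2}_y\circ\gamma^{g}_w(\xi_0)$$
defines coordinates centred at $\xi_0$. The flows of $v_1$ and $v_2$ commute, so $v_1=\partial_x$ and $v_2=\partial_y$. They preserve $\mathcal G$, so $\partial_w$ spans $\mathcal G$. After a feedback, $g=\partial_w$ and $f=F\cdot\partial_z$. Since $[v_j,f]\in\mathcal G$, the map $F$ depends only on $w$. Thus $\Sigma$ has the form (1), and $\dim U=2$ by Proposition 1.

Write $\ell=a\cdot\partial_z+c\,\partial_w$. The commutation relations for $[\partial_x,\ell]$ and $[\partial_y,\ell]$ say that $\partial a/\partial z=A$ and that $c=h(w)$ for some function $h$. So (2) becomes
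$$h\,F'=AF. \tag{3}$$
This equation keeps its form under a change of $w$, with $h\,\partial_w$ transformed as a vector field. As $A$ is invertible, $F$ vanishes wherever $h$ does.

*Step 2: statements (i), (ii) and (iii).* We have $F(0)\ne0$. In (ii) and (iii) this is assumed. In (i), the derivative $(|F|^2)'=2\langle F,F'\rangle$ vanishes where $h\ne0$ because $A$ is skew-symmetric, and where $h=0$ because $F=0$ there. So $|F|$ is constant, and it is nonzero since $U\neq0$.

Hence $h(0)\neq0$, and we take $\int_0^w ds/h(s)$ as the new coordinate $w$. Then (3) reads $F'=AF$, so the components of $F$ are combinations of $e^{\lambda_1w}$ and $e^{\lambda_2w}$. Since $\dim U=2$, the space $U$ has the basis
$$(\cos w,\sin w),\qquad(\cosh w,\sinh w),\qquad\text{or}\qquad(e^{2w},e^{w}).$$
These give $\Sigma_E$, $\Sigma_H$ and, in the coordinate $e^w-1$, the system $\Sigma_P^1$.

*Step 3: statement (iii)′.* Now $F(0)=0$ and $F'(0)\neq0$, and (3) reads $hF_1'=2F_1$, $hF_2'=F_2$. Take as the coordinate $w$ a component of $F$ with nonzero derivative at $0$, and call the other component $\varphi$. Then $h=w$ or $h=2w$, and accordingly
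$$w\varphi'=m\varphi,\qquad m=2\ \text{ or }\ m=\tfrac12 .$$
So $\varphi=k_\pm|w|^m$ for $\pm w>0$, and the constants $k_\pm$ are not both zero because $\dim U=2$. Smoothness of $\varphi$ forces $m=2$ and $k_+=k_-$. Thus $U$ has the basis $(w^2,w)$, which gives $\Sigma_P^0$. ∎

We turn to the hyperbolic statement in its original form. It can fail only at very degenerate points.

**Proposition 2.** *Suppose that $\mathfrak L\cong\mathfrak L_H$, that (T) holds, and that $f(\xi_0)\in\mathcal G(\xi_0)$. Then:*

- *(a) the germ of $f\wedge g$ at $\xi_0$ is nonzero but vanishes to infinite order;*
- *(b) there are points $\xi$ arbitrarily close to $\xi_0$ with $\dim\mathfrak L_\xi=\infty$.*

*Consequently, the condition $f(\xi_0)\notin\mathcal G(\xi_0)$ can be dropped from Theorem 1(ii) if $\Sigma$ is analytic, or if $\mathfrak L_\xi\cong\mathfrak L_H$ for all $\xi$ near $\xi_0$.*

*Proof.* Step 1 applies, and $F(0)=0$. Put $\psi_\pm=F_1\pm F_2$, so that $h\psi_\pm'=\pm\psi_\pm$. As in Step 2, $(\psi_+\psi_-)'$ vanishes both where $h\ne0$ and where $h=0$. Hence $\psi_+\psi_-\equiv0$.

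Since $\dim U=2$, there are points $w_n\to0$ with $\psi_+(w_n)\ne0$. Near each $w_n$ we have $\psi_-\equiv0$, which gives (b) by Proposition 1. By continuity, all derivatives of $\psi_-$ vanish at $0$. Exchanging the signs gives the same for $\psi_+$, and hence for $F$. Since feedback multiplies $f\wedge g$ by a nonvanishing function, (a) follows. Finally, (a) is impossible for an analytic system, and (b) is impossible if all nearby $\mathfrak L_\xi$ have dimension three. ∎

**Remark 2 (A counterexample to the original hyperbolic statement).** Let $p(w)=e^{-1/w}$ for $w>0$ and $p(w)=0$ for $w\le0$. Consider, at the origin, the smooth system
$$\dot x=p(w),\qquad \dot y=p(-w),\qquad \dot w=u .$$
Since $w^2p'=p$, equation (2) amounts to
$$
\begin{aligned}
\frac{\partial a_2}{\partial x}&=0,& c&=w^2\,\frac{\partial a_1}{\partial x}&&\text{for }w>0,\\
\frac{\partial a_1}{\partial y}&=0,& c&=-w^2\,\frac{\partial a_2}{\partial y}&&\text{for }w<0.
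\end{aligned}
$$
As $a$ does not depend on $w$, we get $a_1=a_1(x)$ and $a_2=a_2(y)$. Continuity of $\partial^2c/\partial w^2$ at $w=0$ gives $a_1'(x)=-a_2'(y)$, so both sides are constant. Therefore
$$\mathfrak L=\operatorname{vect}_{\mathbb R}\{\partial_x,\ \partial_y,\ x\partial_x-y\partial_y+w^2\partial_w\}.$$
The same computation gives the symmetries defined on all of $\mathbb R^3$, or on any box around the origin.

This algebra is isomorphic to $\mathfrak L_H$, because $\operatorname{diag}(1,-1)$ is similar to $A_H$, and (T) holds. But the origin is an equilibrium, so the system is not locally feedback equivalent to $\Sigma_H$ there.

The original proof discards the case $F_1^2=F_2^2$ because $F_1=\pm F_2$ gives an infinite-dimensional algebra. That is correct when the sign is fixed. In our example, the curve $F$ passes smoothly from one eigenline to the other. The use of a flat function follows a parabolic example of Schmoderer and Respondek (2022).

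## 3. Conclusions

Under (T), a system with symmetry algebra $\mathfrak L_Q$ is described by a two-dimensional space of functions on the line, invariant under a vector field $h\,\partial_w$ with prescribed eigenvalues. Away from equilibria this field is $\partial_w$, and the space is spanned by exponentials. At a parabolic equilibrium with $\dim\mathcal G^1(\xi_0)=2$ it is $w\,\partial_w$, and the space is spanned by monomials. Elliptic equilibria do not occur, while hyperbolic equilibria do occur and have a drift $F$ vanishing to infinite order. This contrast suggests a question in higher dimension.

**Problem.** For which invertible $n\times n$ matrices $A$ is there a smooth system $\dot z=F(w)$, $\dot w=u$, with $z\in\mathbb R^n$ and $F$ flat at $0$, whose symmetry algebra at the origin is spanned by the translations in $z$ and one field $(Az)\cdot\partial_z+h(w)\partial_w$?

## References

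Dubins, L. E. (1957). On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *American Journal of Mathematics* 79, 497–516.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry.* Cambridge University Press.

Schmoderer, T., Respondek, W. (2021). Conic nonholonomic constraints on surfaces and control systems. arXiv:2106.08635.

Schmoderer, T., Respondek, W. (2022). Null-forms of conic systems in $\mathbb R^3$ are determined by their symmetries. arXiv preprint, first posted May 2022.

Schmoderer, T., Respondek, W. (2026). Trivialisable control-affine systems revisited. *ESAIM: Control, Optimisation and Calculus of Variations* 32, article 13. arXiv:2302.00972.

Serres, U. (2009). Control systems of zero curvature are not necessarily trivializable. arXiv:0902.2332.
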